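\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[square]{natbib}
\newcommand{\Sgn}{\operatorname{Sgn}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\pf}{\par\noindent\textit{Proof.}\ }
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\title{Exact Finite-Time Formation Tracking of Point Agents from Local Bearings Alone: Localizability Is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which leader-follower formations in 2D and 3D can be tracked exactly in finite time from bearings measured in unknown constant local frames, without communication links or markers of known size. The followers are single-integrator point agents with a common clock and an undirected sensing graph. Their disturbances and the leaders' common velocity are arbitrary bounded signals with unknown bounds. We prove that tracking from every initial configuration with bounded inputs is possible if and only if the target is bearing localizable. The same condition is necessary for a centralized controller that knows every frame. For collinear leaders in 3D, the target is reached up to an unavoidable rotation about their line. The followers recover their frames by visiting two calibration formations, using sliding-mode feedback. When bounds on the disturbances and initial positions are known, any speed advantage suffices and small measurement and clock errors are tolerated. We also prove that, on minimally localizable networks, every controller that rejects all bounded disturbances with bounded inputs must pass through a singular configuration, even when it starts on the target. Collision avoidance is not addressed, and the bearing between coincident neighbors is treated as set-valued.
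\end{abstract}

\section{Introduction}

A camera tells an agent the directions of its neighbors in the agent's own frame. It does not give their distances or the orientations of their frames. A basic question in formation control is which formations can be reached and held from this information alone when the agents are subject to unknown disturbances.

Most bearing-based control laws assume a common frame. The leaders and the bearings then determine the target precisely when it is \emph{localizable} \citep{ZZb}, and such targets can be reached by descending a convex potential \citep{ZLD}. Recent work in this setting obtains global practical tracking of leaders with unknown time-varying velocity for planar double integrators \citep{Song}. When no common frame is available, the usual remedy is to measure relative orientations or to estimate them by communication \citep{ZZa,Tran}.

Angle constraints are independent of the frames, but the general stabilization results for them are local or require special graphs \citep{CCL,CC}. Results with large regions of attraction typically use more than bearings. \citet{LePhan} reject disturbances on planar triangulated networks using relative displacements. \citet{MMD} treat acyclic triangulated networks in 3D using distance ratios in addition to bearings. \citet{ZWG} treat every connected planar formation using relative displacements and communicated scalars.

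Elevation angles \citep{CS} remove the need for both a common frame and communication. Disturbance rejection in this setting was studied by \citet{GM} and by \citet{CD}, whose paper is our starting point. They propose an adaptive law with a finite-time input-to-state stability (FTISS) analysis for constant disturbances and constant-velocity leaders. However, each agent must carry a rod or ball of known size, which amounts to measuring range, and the target must be infinitesimally distance rigid. Their law also has the usual invariant sets of gradient laws: with aligned frames, stationary leaders and no disturbance, a team that starts on a coordinate axis stays on it.

Two features of that problem suggest that the markers can be dropped. There are at least two leaders, so the scale is already fixed. The unknown frames are constant, so they only need to be identified once. The difficulty is that an arbitrary disturbance makes a follower's own motion unreliable as a reference, and the target itself may reveal too little. We therefore let the followers first pull on their neighbors with prescribed tensions, which requires no orientation. Convexity forces all bearings to take values that are known in advance, although the positions need not be determined. Two such poses reveal every frame. The contributions are as follows.

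\smallskip\noindent
($i$) For every localizable target, we construct a three-stage law that achieves exact tracking in finite time, given bounds on the disturbances and the initial positions (Theorem 1). Any speed advantage suffices. A version with continuous saturation tolerates small measurement and clock errors (Theorem 2).

\smallskip\noindent
($ii$) With a supervisor that uses exact measurements, no bounds need to be known and convergence is global (Theorem 3). Conversely, no controller can achieve this for a target that is not localizable (Theorem 4). Thus a common frame and communication do not enlarge the class of shapes that can be tracked exactly in finite time. This class strictly contains the one considered by \citet{CD}.

\smallskip\noindent
($iii$) On minimally localizable networks, a detour is unavoidable. Every controller that rejects all bounded disturbances with bounded inputs, even asymptotically, must drive the team through a singular configuration (Theorem 5).

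\smallskip
All results concern single-integrator point agents with constant frames, undirected sensing, a common clock and translating leaders. Collisions are not prevented; Section 2.1 explains how they are modeled. In 3D with collinear leaders, tracking is up to a rotation about their line.

Several ingredients are known. The potential is a weighted form of the one in \citet{ZLD}; see also \citet{Tron}. \citet{TLA} steer a single agent to the Fermat--Weber point of fixed beacons using local bearings. Our poses are the rubber-band embeddings of \citet{Tutte}, and the technique of concentrating weight on paths comes from \citet{LLW}. The supervisor passes a one-bit alarm by motion, an idea used in distributed robotics \citep{DDPS}. To our knowledge, the use of these equilibria to calibrate frames and the resulting characterization are new.

\medskip\noindent\textit{Notations:}\\
The Euclidean and spectral norms are denoted by $\|\cdot\|$. For a unit vector $\bm\gamma$, let $P_{\bm\gamma}=I_d-\bm\gamma\bm\gamma^\top$. The set $\Sgn(\bm x)$ is $\{\bm x/\|\bm x\|\}$ if $\bm x\ne\bm 0$ and the closed unit ball if $\bm x=\bm 0$. It is the subdifferential of the norm, and it commutes with rotations. A rotation acts on a stacked vector block by block. Relations between measurable signals hold almost everywhere.

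\section{Preliminaries}
\subsection{Graph Theory and Bearing Localizability}

Consider $n$ agents in $\mathbb R^d$, $d\in\{2,3\}$, with leader set $\mathcal V_l=\{1,\dots,n_l\}$ and a set $\mathcal V_f$ of $n_f\ge1$ followers. The sensing graph $\mathcal G=(\mathcal V,\mathcal E)$ is fixed and undirected, and $\mathcal N_i$ is the neighbor set of agent $i$. Edges between two leaders play no role and are deleted, leaving $m$ edges. The target $\bm p^*\in\mathbb R^{dn}$ consists of distinct points, with $\bm p_1^*=\bm 0$.

\medskip\noindent\textit{Assumption 1: The followers induce a connected subgraph, every leader is adjacent to a follower, and $n_l\ge2$.}\medskip

This assumption holds throughout. If the follower subgraph is disconnected, its components do not interact, and each is treated separately with its adjacent leaders. A component with fewer than two adjacent leaders is never localizable in the sense below.

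We will use coordinates moving with the leaders, so a \emph{configuration} is a vector $\bm p\in\mathbb R^{dn}$ with $\bm p_i=\bm p_i^*$ for $i\in\mathcal V_l$. Its edge vectors and bearings satisfy
\begin{equation}\label{bear}
\bm e_{ij}=\bm p_j-\bm p_i,\qquad \bm g_{ij}=-\bm g_{ji}\in\Sgn(\bm e_{ij}).
\end{equation}
For distinct neighbors, $\bm g_{ij}$ is the usual bearing. For coincident neighbors, \eqref{bear} allows any reciprocal pair in the unit ball. This includes the limits of a sensor whose output fades at vanishingly small range (see the Appendix). Our conclusions hold for every measurable choice in \eqref{bear}. In particular, they hold for all collision-free trajectories, which are the ones considered in \citet{CD} and \citet{Song}.

If neighbors are distinct in $\bm p$, define $B(\bm p)$ by
\[
B(\bm p)\bm x=\big(P_{\bm g_{ij}}(\bm x_j-\bm x_i)\big)_{ij\in\mathcal E},\qquad \bm x\in\mathbb R^{dn},
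\]
and split it as $B=[B_l\ \,B_f]$ into leader and follower columns.

\head{Definition 1.}\textit{A configuration $\bm p$ is localizable if neighbors are distinct and $B_f(\bm p)$ is injective. Otherwise it is singular.}\medskip

This is the localizability condition of \citet{ZZb}. We also need the group
\[
\Gamma=\{S\in\SO(d):S\bm p_i^*=\bm p_i^*\text{ for all }i\in\mathcal V_l\}.
\]
It is trivial unless $d=3$ and the leaders are collinear, when it consists of the rotations about their line.

\head{Remark 1.}Infinitesimal elevation angle rigidity, assumed by \citet{CD}, implies localizability. Indeed, their rigidity matrix is the distance rigidity matrix with rescaled rows. Suppose that $B(\bm p^*)\bm x=\bm 0$ and that $\bm x$ vanishes on the leaders. For each skew-symmetric $A$, the field $(A\bm x_i)$ preserves edge lengths to first order, so by rigidity it preserves all distances to first order. As $A$ is arbitrary, $\bm x_j-\bm x_i$ is parallel to $\bm p_j^*-\bm p_i^*$ for all pairs $i,j$. Since $\bm x_1=\bm x_2=\bm 0$, the field $\bm x$ vanishes at every point off the line through leaders 1 and 2. A rigid target has such a point, so $\bm x$ vanishes on that line as well.

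\subsection{Poses and Their Potentials}

A \emph{pose} $(\bm q,w)$ consists of a configuration $\bm q$ with distinct neighbors and edge weights $w_{ij}=w_{ji}>0$. Let $\bm\gamma_{ij}$ be the bearings of $\bm q$. For each follower, define the \emph{load} $\bm c_i$ and the \emph{residual} $\bm s_i$ by
\[
\bm c_i=\sum_{j\in\mathcal N_i}w_{ij}\bm\gamma_{ij},\qquad
\bm s_i=\sum_{j\in\mathcal N_i}w_{ij}\bm g_{ij}-\bm c_i,
\]
and let $\bm s$ be the stacked residual. The potential of the pose is
\begin{equation}\label{pot}
V(\bm p)=\sum_{ij\in\mathcal E}w_{ij}\big(\|\bm e_{ij}\|-\bm\gamma_{ij}^\top\bm e_{ij}\big)
=\sum_{ij\in\mathcal E}w_{ij}\|\bm e_{ij}\|+\sum_{i\in\mathcal V_f}\bm c_i^\top\bm p_i+\text{const}.
\end{equation}
It is convex and nonnegative, and $-\bm s$ is a subgradient with respect to the follower positions. The pose is \emph{proper} if $Z=\{\bm p:V(\bm p)=0\}$ is bounded. The set $Z$ contains $\bm q$ but need not be a single point.

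\head{Lemma 1.}\textit{For every pose, the following hold.}
\begin{enumerate}
\item[(a)] \textit{For every configuration and every choice of bearings,}
\[
\frac12\sum_{ij\in\mathcal E}w_{ij}\|\bm q_j-\bm q_i\|\,\|\bm g_{ij}-\bm\gamma_{ij}\|^2\le\|\bm p-\bm q\|\,\|\bm s\|.
\]
\textit{In particular, $\bm s=\bm 0$ implies $\bm g_{ij}=\bm\gamma_{ij}$ on every edge.}
\item[(b)] \textit{If the pose is proper, there is $\mu\in(0,1]$ such that, with $\Delta=\dist(\bm p,Z)$,}
\[
V\ge\mu\min\{\Delta^2,\Delta\},\qquad \|\bm s\|\ge\mu\min\{\sqrt V,1\}.
\]
\item[(c)] \textit{Along every absolutely continuous trajectory, $\dot V=-\sum_{i\in\mathcal V_f}\bm s_i^\top\dot{\bm p}_i$.}
\end{enumerate}
\pf (a) Since $\bm p-\bm q$ vanishes on the leaders, collecting terms by edges gives
\begin{align*}
\sum_{i\in\mathcal V_f}(\bm q_i-\bm p_i)^\top\bm s_i
&=\sum_{ij\in\mathcal E}w_{ij}(\bm g_{ij}-\bm\gamma_{ij})^\top\big(\bm e_{ij}-(\bm q_j-\bm q_i)\big)\\
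&=V+\sum_{ij\in\mathcal E}w_{ij}\|\bm q_j-\bm q_i\|(1-\bm\gamma_{ij}^\top\bm g_{ij}).
\end{align*}
Now use $V\ge0$ and $\|\bm g_{ij}-\bm\gamma_{ij}\|^2\le2(1-\bm\gamma_{ij}^\top\bm g_{ij})$.

(b) The set $Z$ is the polyhedron defined by $P_{\bm\gamma_{ij}}\bm e_{ij}=\bm 0$ and $\bm\gamma_{ij}^\top\bm e_{ij}\ge0$. By the theorem of \citet{Hoffman}, the distance to a nonempty polyhedron is at most a constant times the total violation of its defining constraints. Each violation here is at most
\[
\big\|\bm e_{ij}-\|\bm e_{ij}\|\bm\gamma_{ij}\big\|=\sqrt{2\|\bm e_{ij}\|\big(\|\bm e_{ij}\|-\bm\gamma_{ij}^\top\bm e_{ij}\big)}.
\]
Edge lengths are bounded on $\{\Delta\le1\}$, so $V\ge\mu\Delta^2$ there for some $\mu\in(0,1]$. For $\Delta>1$, convexity along the segment from $\bm p$ to its nearest point in $Z$ gives $V\ge\mu\Delta$. The subgradient inequality at $\bm p$, applied to that nearest point, gives $V\le\|\bm s\|\Delta$. Hence $\|\bm s\|\ge\sqrt{\mu V}$ if $\Delta\le1$, and $\|\bm s\|\ge\mu$ if $\Delta>1$.

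(c) We have $\frac{d}{dt}\|\bm e_{ij}\|=\bm g_{ij}^\top\dot{\bm e}_{ij}$. This is clear where $\bm e_{ij}\neq\bm 0$, and both sides vanish almost everywhere on the set where $\bm e_{ij}=\bm 0$. Summing over the edges proves the claim.\done

\section{Finite-Time Formation Tracking with Known Bounds}
\subsection{Problem Formulation}

The leaders form a copy of their part of the target shape, with unknown position, orientation and scale, and translate with a common velocity $\bm v(t)$. Follower $i$ has an unknown constant frame $Q_i\in\SO(d)$, a local input $\bm u_i$ and a disturbance $\bm\omega_i(t)$. For the analysis, attach the origin to leader 1 and let $\bm p^*$ be a copy of the target that fits the leaders. With $\bm\delta_i=\bm\omega_i-\bm v$, the dynamics and measurements are
\begin{equation}\label{dyn}
\dot{\bm p}_i=Q_i\bm u_i+\bm\delta_i(t),\qquad \bm b_{ij}=Q_i^\top\bm g_{ij},\qquad i\in\mathcal V_f,\ j\in\mathcal N_i.
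\end{equation}
The signals $\bm\delta_i$ are measurable and bounded, and otherwise arbitrary.

A \emph{controller} gives each follower a nonanticipating, possibly set-valued, rule that specifies $\bm u_i$ from the time and the history of its labeled measurements $\bm b_{ij}$. The rules may be designed offline from $\mathcal G$ and the target shape. A \emph{solution} consists of a locally absolutely continuous $\bm p$ and measurable $\bm g,\bm u$ on $[0,\infty)$ that satisfy \eqref{bear}, \eqref{dyn} and these rules.

\head{Problem 1.}\textit{Design a controller with the following property. For all initial configurations, frames and bounded disturbances, solutions exist, and every solution has bounded inputs and satisfies $\bm p(t)=S\bm p^*$ for all $t\ge t^*$, for some $S\in\Gamma$ and some finite $t^*$.}\medskip

After time $t^*$ every edge has its desired length, so the elevation angle errors of \citet{CD} are exactly zero. In this section, bounds on $\bm\delta_i$ and $\bm p(0)$ are available to the designer. Section 4 removes this assumption.

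\subsection{Calibration Poses}

A follower whose load is zero can compute its residual in its own frame without knowing $Q_i$. The next lemma supplies enough poses of this kind. Fix any follower $\pi$, called the \emph{pilot}.

\head{Lemma 2.}\textit{If $\bm p^*$ is localizable, there are proper poses $(\bm q^1,w^1)$ and $(\bm q^2,w^2)$ such that}
\begin{enumerate}
\item[(a)] \textit{$\bm\gamma^1_{ij}$ and $\bm\gamma^2_{ij}$ are linearly independent for every edge;}
\item[(b)] \textit{$\bm q^1$ lies in the convex hull of the leaders, and $\bm c_i^1=\bm 0$ for all followers;}
\item[(c)] \textit{$\bm c_i^2=\bm 0$ for $i\ne\pi$, and also $\bm c^2_\pi=\bm 0$ if the leaders are not collinear.}
\end{enumerate}
\pf \textit{Step 1: After any one vertex $z$ is deleted, every remaining follower is connected to a leader.} Otherwise, some component $U$ of $\mathcal G-z$ contains only followers. Set $\bm x_i=\bm p_i^*-\bm p_z^*$ on $U$ and $\bm x_i=\bm 0$ elsewhere. Then $\bm x\ne\bm 0$ and $B(\bm p^*)\bm x=\bm 0$, contradicting localizability.

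\textit{Step 2: Harmonic functions.} Given positive edge coefficients $a=(a_{ij})$ and real values on a set of boundary vertices, let $h(a)$ be the unique extension satisfying $\sum_j a_{ij}(h_j-h_i)=0$ at every other vertex. Consider two types of boundary data:
\begin{enumerate}
\item[(I)] the boundary is $\mathcal V_l$, and the values are not all equal;
\item[(II)] the boundary is $\mathcal V_l\cup\{\pi\}$, with value $0$ on the leaders and $1$ at $\pi$.
\end{enumerate}
We claim that, in either case, $h_i\ne h_j$ on every edge for all $a$ in an open dense set. Since $h$ is rational in $a$, it suffices to find one suitable $a$ for each edge.

In case (I), merge the leaders with the largest value into a vertex $\alpha$ and the other leaders into a vertex $\beta$. In case (II), let $\alpha=\pi$ and merge all leaders into $\beta$. Add a new edge $\alpha\beta$. The resulting connected loopless multigraph has no cut vertex: a merged vertex can be deleted by Assumption 1, and a follower by Step 1. In such a multigraph any two edges lie on a common cycle. Apply this to the given edge and the new edge. We obtain a simple path in $\mathcal G$ through the given edge whose ends have different boundary values and whose interior avoids the boundary.

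Set $a_{ij}=1$ on this path and $a_{ij}=\epsilon$ elsewhere. By the maximum principle, $h$ stays bounded as $\epsilon\to0$. Every limit point therefore has equal increments along the path. These increments are nonzero, which proves the claim.

\textit{Step 3: Construction.} Let $\bm q(a)$ be the coordinatewise harmonic extension of the leader positions. It lies in their convex hull. If its neighbors are distinct, the weights $w_{ij}=a_{ij}\|\bm q_j-\bm q_i\|$ give the loads $\bm c_i=\sum_ja_{ij}(\bm q_j-\bm q_i)=\bm 0$. Applying (I) to a linear functional that is not constant on the leaders yields $a^1$ for which $\bm q^1=\bm q(a^1)$ has distinct neighbors. We choose $a^1$ so that the claim also holds for (II).

Suppose that the leaders are not collinear. For each edge, choose a linear functional $\ell_{ij}$ that vanishes on $\bm\gamma_{ij}^1$ and is not constant on the leaders. By (I), there is a single $a^2$ such that $\bm q^2=\bm q(a^2)$ satisfies $\ell_{ij}(\bm q_j^2-\bm q_i^2)\ne0$ on every edge. This gives (a) and (c).

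Suppose that the leaders are collinear. Let $\bm\nu$ be a unit vector orthogonal to their line, and let $h=h(a^1)$ be the function in (II). For $\theta>0$, set
\[
\bm q_i^2=\bm q_i^1+\theta h_i\bm\nu,\qquad w^2_{ij}=a^1_{ij}\|\bm q^2_j-\bm q^2_i\|.
\]
Every $\bm\gamma^1_{ij}$ is parallel to the leader line, and no $\bm\gamma^2_{ij}$ is. The loads vanish except at $\pi$. As $\theta\to0$ we have $\bm c^2_\pi\to\bm 0$ and $w^2\to w^1$, so we can choose $\theta$ with $\|\bm c^2_\pi\|<\min w^2_{ij}$.

Finally, $\|\bm p_i\|\le\sum_{\mathcal E}\|\bm e_{jk}\|$ for every $i$, because $\mathcal G$ is connected and $\bm p_1=\bm 0$. For each constructed pose, \eqref{pot} thus gives $V\ge(\min w_{jk}-\|\bm c_\pi\|)\sum_{\mathcal E}\|\bm e_{jk}\|-\text{const}$. Hence the poses are proper.\done

The poses can be computed offline by drawing random positive coefficients and solving Laplacian linear systems. The third pose is the target itself, with $\bm q^3=\bm p^*$ and $w^3_{ij}=1$. By localizability, its zero set is $\{\bm p^*\}$, and the same is true for any other positive weights. For $S\in\Gamma$, each $(S\bm q^k,w^k)$ is again a proper pose, with loads $S\bm c_i^k$ and the same constant $\mu$.

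\subsection{Bearing-only Control Law}

Each follower selects one neighbor $j(i)$ and writes $\bm\gamma_i^k=\bm\gamma^k_{ij(i)}$. Divide time into the three slots $[0,T)$, $[T,2T)$ and $[2T,\infty)$, and define the windows $J_k=[(k-\frac12)T,kT)$ for $k=1,2,3$. In slot $k$, follower $i$ applies
\begin{equation}\label{law}
\bm u_i\in\kappa\Sgn(\bm\sigma_i),\qquad
\bm\sigma_i=\sum_{j\in\mathcal N_i}w^k_{ij}\bm b_{ij}-R_i^k\bm c_i^k,
\end{equation}
where $\kappa>0$, $R_i^1=I_d$, and, for $k=2,3$,
\begin{equation}\label{fit}
R_i^k\in\operatorname*{arg\,min}_{R\in\SO(d)}\sum_{l<k}\|R\bm\gamma_i^l-\bar{\bm b}_i^l\|^2,\qquad
\bar{\bm b}_i^l=\frac2T\int_{J_l}\bm b_{ij(i)}\,dt.
\end{equation}
Equation \eqref{fit} is the attitude fit of \citet{Wahba}, and ties may be broken arbitrarily.

The law uses only local bearings and stored constants. Rescaling the target and the points of the poses leaves the same constants valid, and rotating them is absorbed by \eqref{fit}. Thus the followers need not know the scale or orientation of the leaders. Solutions exist by Lemma 4 in the Appendix, applied slot by slot.

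\subsection{Stability Analysis}

We first analyze one slot, allowing an error $\varepsilon\ge0$ in the descent direction.

\head{Lemma 3.}\textit{Fix a proper pose and let $\|\bm\delta_i\|\le D<\kappa$. Suppose that, on $[t_0,t_1)$ with $t_1\le\infty$,}
\begin{equation}\label{desc}
\bm s_i^\top Q_i\bm u_i\ge\kappa(\|\bm s_i\|-\varepsilon),\qquad i\in\mathcal V_f.
\end{equation}
\textit{Set}
\[
\lambda=\frac{2n_f\kappa\varepsilon}{\mu(\kappa-D)},\qquad
\tau=\frac{2\big(V(\bm p(t_0))+2\big)}{\mu(\kappa-D)},
\]
\textit{and assume $\lambda\le1$. Then $V\le\lambda^2$ on $[t_0+\tau,t_1)$. Moreover, for every bounded interval $J\subset[t_0+\tau,t_1)$,}
\begin{equation}\label{avg}
\int_J\sum_{ij\in\mathcal E}\|\bm g_{ij}-\bm\gamma_{ij}\|^2dt\le K_0\,\varepsilon\,(1+|J|),
\end{equation}
\textit{where $K_0$ depends only on the pose, $\kappa$ and $D$.}
\pf By Lemma 1(c) and \eqref{desc},
\begin{equation}\label{vdot}
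\dot V\le-(\kappa-D)\sum_i\|\bm s_i\|+n_f\kappa\varepsilon\le-(\kappa-D)\|\bm s\|+n_f\kappa\varepsilon.
\end{equation}
Whenever $V\ge\lambda^2$, Lemma 1(b) gives $\dot V\le-\frac12\mu(\kappa-D)\min\{\sqrt V,1\}$. Hence $V\le1$ after a time at most $2V(\bm p(t_0))/(\mu(\kappa-D))$. After a further time at most $4/(\mu(\kappa-D))$ we have $V\le\lambda^2$, and this bound persists.

Integrating \eqref{vdot} over $J$ gives $(\kappa-D)\int_J\|\bm s\|\,dt\le\lambda+n_f\kappa\varepsilon|J|$. The set $\{V\le1\}$ is bounded by Lemma 1(b), so Lemma 1(a) yields \eqref{avg}.\done

\head{Theorem 1.}\textit{Let $\bm p^*$ be localizable. There is a constant $C$, depending only on the graph and the three poses, with the following property. Suppose that}
\begin{equation}\label{cond}
\|\bm\delta_i(t)\|\le D<\kappa,\qquad(\kappa-D)T\ge C(1+\|\bm p(0)\|).
\end{equation}
\textit{Then, for all frames, every solution of \eqref{dyn}--\eqref{fit} has $\|\bm u_i\|\le\kappa$, and there is $S\in\Gamma$ such that}
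\[
\bm g_{ij}=S\bm\gamma^k_{ij}\ \text{ on }J_k\ \ (k=1,2,3),\qquad R_i^3=Q_i^\top S,\qquad \bm p(t)=S\bm p^*\ \text{ for }t\ge\tfrac52T.
\]
\pf There are constants $L$ and $\rho$ such that, for all three poses and their rotations by $\Gamma$, we have $V(\bm p)\le L\|\bm p\|$, and $V(\bm p)\le1$ implies $\|\bm p\|\le\rho$. Choose $C$ so that \eqref{cond} gives $\tau\le T/4$ in Lemma 3 whenever
\begin{equation}\label{start}
\|\bm p(t_0)\|\le\max\{\|\bm p(0)\|,\rho\}+1.
\end{equation}
Suppose that a slot starts with \eqref{start} and that each $Q_i\bm\sigma_i$ is the residual $\bm s_i$ of one such pose. Then \eqref{desc} holds with $\varepsilon=0$. By Lemma 3, after the first $T/4$ time units of the slot, $V=0$ and the bearings equal those of the pose. In particular, the next slot also starts with \eqref{start}.

In slot 1 all loads vanish, so $Q_i\bm\sigma_i$ is the residual of $(\bm q^1,w^1)$ whatever the frames are. Hence $\bm g_{ij}=\bm\gamma^1_{ij}$ on $J_1$ and $\bar{\bm b}^1_i=Q_i^\top\bm\gamma_i^1$.

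If the leaders are not collinear, let $S=I_d$. Otherwise, let $S=Q_\pi R_\pi^2$. In the latter case, \eqref{fit} gives $S\bm\gamma_\pi^1=\bm\gamma_\pi^1$. This vector spans the leader line, so $S\in\Gamma$. In both cases, Lemma 2 gives $S\bm q^1=\bm q^1$ and $Q_iR_i^2\bm c_i^2=S\bm c_i^2$ for every follower.

Thus, in slot 2, $Q_i\bm\sigma_i$ is the residual of $(S\bm q^2,w^2)$, and $\bm g_{ij}=S\bm\gamma^2_{ij}$ on $J_2$. We now have $\bar{\bm b}_i^k=Q_i^\top S\bm\gamma_i^k$ for $k=1,2$. A rotation in dimension two or three is determined by its action on two independent vectors, so $R_i^3=Q_i^\top S$.

In slot 3, $Q_i\bm\sigma_i$ is therefore the residual of $(S\bm p^*,w^3)$, whose zero set is $\{S\bm p^*\}$.\done

The next result shows that the calibration tolerates imperfect implementation.

\head{Theorem 2.}\textit{Under the hypotheses of Theorem 1, replace \eqref{law} by $\bm u_i=\kappa\bm\sigma_i/\max\{\|\bm\sigma_i\|,\eta\}$. Let each measured bearing have an error of norm at most $\eta$, and let each clock have an offset of at most $\eta$, with $\bm u_i=\bm 0$ before the local time zero. There are $K,\eta_0>0$, depending only on the graph, the poses, $\kappa$, $D$ and $T$, such that for $0<\eta\le\eta_0$ every solution satisfies}
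\[
\|\bm p(t)-S\bm p^*\|\le K\eta^{1/4},\qquad t\ge\tfrac52T,
\]
\textit{for some $S\in\Gamma$. If neighbors remain at least $l_0>0$ apart on $J_1\cup J_2$, the bound improves to $K'\eta$, where $K'$ also depends on $l_0$.}
\pf Shorten each slot by $\eta$ at its finite ends. All followers then use the same index $k$ on the shortened slot. In the gaps, $\bm p$ moves by $O(\eta)$, so \eqref{start} is preserved for small $\eta$. The offsets change the averages in \eqref{fit} by $O(\eta)$.

The modified law satisfies $\|\bm u_i\|\le\kappa$ and $\bm\sigma_i^\top\bm u_i\ge\kappa(\|\bm\sigma_i\|-\eta)$. Consequently, if $\|Q_i\bm\sigma_i-\bm s_i\|\le\xi$ for all $i$, then \eqref{desc} holds with $\varepsilon=2\xi+\eta$.

In slot 1, $\xi=O(\eta)$. By \eqref{avg} and the Cauchy--Schwarz inequality, $\bar{\bm b}_i^1=Q_i^\top\bm\gamma_i^1+O(\eta^{1/2})$. For noncollinear leaders, take $S=I_d$. For collinear leaders, \eqref{fit} shows that $Q_\pi R^2_\pi$ moves $\bm\gamma_\pi^1$ by $O(\eta^{1/2})$. Composing it with the smallest rotation that restores this vector gives $S\in\Gamma$ with $\|Q_\pi R_\pi^2-S\|=O(\eta^{1/2})$.

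In slot 2, we thus have $\xi=O(\eta^{1/2})$ for the pose $(S\bm q^2,w^2)$, and hence $\bar{\bm b}_i^2=Q_i^\top S\bm\gamma^2_i+O(\eta^{1/4})$. Comparing the minimizer in \eqref{fit} with $Q_i^\top S$ shows that these two rotations differ by $O(\eta^{1/4})$ on $\bm\gamma_i^1$ and $\bm\gamma_i^2$. For $d=3$, the same follows for the cross product of these vectors. Therefore $\|R_i^3-Q_i^\top S\|=O(\eta^{1/4})$.

In slot 3, $\xi=O(\eta^{1/4})$, so $V=O(\eta^{1/2})$ by Lemma 3. Lemma 1(b) gives the first claim.

If neighbors are at least $l_0$ apart, then $V\ge\frac{l_0}{2}\sum w_{ij}\|\bm g_{ij}-\bm\gamma_{ij}\|^2$. The bound $V\le\lambda^2$ then gives bearing errors $O(\varepsilon)$ instead of $O(\varepsilon^{1/2})$, and all the errors above become $O(\eta)$.\done

\section{Global Formation Tracking with Unknown Bounds}

Without the bounds in \eqref{cond}, a calibration may fail and must be repeated with a larger gain. The repetitions must eventually stop, although no follower can see whether the others have succeeded. The following supervisor resolves this. Unlike Theorem 2, it relies on exact measurements and clocks.

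\subsection{Supervisory Control Law}

Divide time into epochs $r=1,2,\dots$ and set $\kappa_r=r!$. Each epoch consists of $n_f$ \emph{alert slots} followed by three \emph{calibration slots}, all of unit length. A follower is either \emph{active} or \emph{holding}, and it changes mode only at the end of a slot. Initially, all followers are active.

\begin{enumerate}
\item[(R1)] A holding follower has stored unit vectors $\bm\beta_{ij}$ and a gain $\hat\kappa_i$. It applies
\[
\bm u_i\in\hat\kappa_i\Sgn\Big(\sum_{j\in\mathcal N_i}w_{ij}(\bm b_{ij}-\bm\beta_{ij})\Big),
\]
where $w=w^k$ in the $k$th calibration slot and $w=w^3$ in alert slots. It becomes active at the end of the slot unless $\bm b_{ij}=\bm\beta_{ij}$ almost everywhere in that slot for all $j\in\mathcal N_i$.
\item[(R2)] In an alert slot, an active follower applies an input of norm $\kappa_r$ along its first local axis for a time $1/(2\kappa_r)$. It then does the same along its second axis, and applies zero for the rest of the slot.
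\item[(R3)] A follower that is active when the first calibration slot begins runs \eqref{law}--\eqref{fit} over the three calibration slots, with $T=1$ and $\kappa=\kappa_r$. It \emph{passes} if
\begin{equation}\label{test}
\bm b_{ij}=R_i^3\bm\gamma_{ij}^k\quad\text{almost everywhere on }J_k,\qquad j\in\mathcal N_i,\ k=1,2,3,
\end{equation}
where $J_k$ is the second half of the $k$th calibration slot. If it passes, it starts holding at the end of the epoch, with $\bm\beta_{ij}=R_i^3\bm\gamma_{ij}^3$ and $\hat\kappa_i=\kappa_r$. Otherwise it stays active.
\item[(R4)] A follower that becomes active after the calibration slots have begun applies zero input and stays active for the rest of the epoch.
\end{enumerate}

At any time, all followers that apply feedback use the same symmetric weights. Prescribed inputs can be absorbed into the disturbances. Hence Lemma 4 gives existence of solutions in every slot.

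\subsection{Stability Analysis}

\head{Theorem 3.}\textit{If $\bm p^*$ is localizable, the controller (R1)--(R4) solves Problem 1.}
\pf Fix a solution, and let $D$ be the unknown bound on the $\|\bm\delta_i\|$. We say that a follower \emph{holds through} an epoch if it is holding at its start and does not become active during it or at its end.

\textit{Step 1: If all followers pass in the same epoch, their frames are correct, whatever the gain.} Let $M_i=Q_iR_i^3$. By \eqref{test}, on $J_k$ we have
\[
\bm g_{ij}=M_i\bm\gamma^k_{ij},\qquad\sum_jw^k_{ij}\bm g_{ij}=M_i\bm c_i^k.
\]
For $k=1$ the residual vanishes, so Lemma 1(a) gives $M_i\bm\gamma^1_{ij}=\bm\gamma^1_{ij}$. Let $S=M_\pi$ if the leaders are collinear, and $S=I_d$ otherwise. Then $S\in\Gamma$, $S\bm\gamma^1_{ij}=\bm\gamma^1_{ij}$, and $M_i\bm c_i^2=S\bm c_i^2$ for all $i$. Thus the residual of $(S\bm q^2,w^2)$ vanishes on $J_2$, and Lemma 1(a) gives $M_i\bm\gamma_{ij}^2=S\bm\gamma^2_{ij}$. By Lemma 2(a), $M_i=S$ for every follower.

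It follows that $Q_i\bm\beta_{ij}=S\bm\gamma^3_{ij}$. By localizability, $\bm p=S\bm p^*$ on every interval on which all followers measure these stored vectors. In particular, this holds on $J_3$, and hence at the end of the epoch.

If in addition $\kappa_r>D$, all followers hold forever. Indeed, in the next slot (R1) satisfies \eqref{desc} for the pose $(S\bm p^*,w)$, with $\kappa=\kappa_r$ and $\varepsilon=0$. Its potential starts at zero and stays there by \eqref{vdot}. So $\bm p=S\bm p^*$ throughout the slot and nobody becomes active. The claim follows by induction on the slots.

\textit{Step 2: If all followers are holding at the end of an epoch, then either all passed in it or all held through it.} By the rules, each follower did one or the other. A follower that passed saw each of its bearings take different values on $J_1$ and $J_2$, by Lemma 2(a). A follower that held through the epoch saw constant bearings. Since $\bm g_{ij}=-\bm g_{ji}$ and the frames are constant, adjacent followers are of the same type. The follower subgraph is connected, which proves the claim.

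\textit{Step 3: There is $r_0$ such that, if some follower is active at the start of an epoch $r\ge r_0$, then all followers pass in that epoch.} Before the calibration slots of epoch $r$, each follower has traveled at most
\[
(n_f+3)\Big(rD+\sum_{r'<r}\kappa_{r'}\Big)+n_f(\kappa_{r-1}+1)=o(\kappa_r).
\]
We can therefore choose $r_0$ such that, for $r\ge r_0$, condition \eqref{cond} holds at the start of these slots with $T=1$ and $\kappa=\kappa_r$, and also
\begin{equation}\label{knock}
\kappa_r/\sqrt2>\kappa_{r-1}+2D.
\end{equation}

Consider an alert slot of such an epoch, an active follower $i$, and a holding neighbor $j$. Suppose that $j$ does not become active at the end of the slot. Then $\bm g_{ij}$ equals a constant unit vector $\bm\gamma$ during the slot, so $\bm e_{ij}=\|\bm e_{ij}\|\bm\gamma$ and $P_{\bm\gamma}\dot{\bm e}_{ij}=\bm 0$. Since $\hat\kappa_j\le\kappa_{r-1}$, this implies
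\[
\|P_{\bm\gamma}Q_i\bm u_i\|\le\kappa_{r-1}+2D.
\]
However, one of the two orthogonal inputs in (R2) has $\|P_{\bm\gamma}Q_i\bm u_i\|\ge\kappa_r/\sqrt2$, contradicting \eqref{knock}.

Thus each alert slot activates all followers adjacent to an active one, and all followers are active when calibration begins. By Theorem 1, $\bm b_{ij}=Q_i^\top S\bm\gamma^k_{ij}=R_i^3\bm\gamma^k_{ij}$ on $J_k$, so all pass.

\textit{Step 4: Conclusion.} If all followers pass in some epoch $r\ge r_0$, then Step 1 shows that they hold at $S\bm p^*$ forever.

Otherwise, by Step 3, all followers are holding at the start of every epoch $r\ge r_0$. By Step 2, they all hold through every such epoch. Let $r$ be the last epoch through which they did not all hold; it exists because they start active. All are holding at its end, so all passed in it by Step 2. They measure their stored vectors ever after, so $\bm p=S\bm p^*$ from then on by Step 1.

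In both cases, no gain larger than $\kappa_r$ is ever used, so the inputs are bounded.\done

\section{Necessary Conditions}
\subsection{The Exact Solvability Condition}

\head{Theorem 4.}\textit{Problem 1 is solvable if and only if $\bm p^*$ is localizable. If $\bm p^*$ is not localizable, the problem is unsolvable even for a centralized controller that receives all bearings and knows all frames. Moreover, with unknown frames, the ambiguity $S\in\Gamma$ cannot be removed.}
\pf Sufficiency is Theorem 3. For necessity, let $\bm x\ne\bm 0$ vanish on the leaders and satisfy $B(\bm p^*)\bm x=\bm 0$. Suppose that some controller solves the problem, and take a solution with $\bm p(t)=S\bm p^*$ for $t\ge t^*$. Set
\[
\bm p'(t)=\bm p(t)+\epsilon\chi(t)S\bm x,\qquad\chi(t)=\min\{1,\max\{0,t-t^*\}\}.
\]
Each $\bm x_j-\bm x_i$ is parallel to the corresponding target edge. For small $\epsilon>0$, the trajectories $\bm p'$ and $\bm p$ therefore have the same bearings at all times. Thus $\bm p'$ is a solution with the same frames and inputs, under the bounded disturbances $\bm\delta_i+\epsilon\dot\chi S\bm x_i$. Since $\mathcal G$ is connected, some edge has $\bm x_j\ne\bm x_i$, and the final length of this edge is wrong. This is a contradiction.

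For the last assertion, apply any $S'\in\Gamma$ to all positions, bearings, frames and disturbances of a solution. The local measurements and inputs are unchanged, while the final configuration is rotated by $S'$.\done

\subsection{Singular Configurations Cannot Be Avoided}

With two leaders, the first calibration pose is collinear and hence singular. This may appear undesirable, since rigidity maintenance schemes such as that of \citet{Song}, which has a common frame, are designed to move away from such configurations. The next theorem shows that, without a common frame, visiting one can be necessary.

We call a localizable network \emph{minimally localizable} if $(d-1)m=dn_f$, the smallest number of edges allowed by a rank count. In the plane, this includes every minimally bearing rigid formation with two adjacent leaders.

\head{Theorem 5.}\textit{Let $\bm p^*$ be localizable, and suppose that $\operatorname{rank}B(\bm p)=dn_f$ at every localizable configuration. This holds, in particular, for minimally localizable networks. Consider any controller for which, for all initial configurations, frames and bounded disturbances, every solution has bounded inputs and satisfies $\dist(\bm p(t),\Gamma\bm p^*)\to0$. Then every solution is singular at some finite time.}
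\pf Let $\Omega$ be the open set of localizable configurations, and suppose that a solution stays in $\Omega$. Then
\[
\mathcal K=\{\bm p(t):t\ge0\}\cup\Gamma\bm p^*
\]
is a compact subset of $\Omega$.

On $\Omega$, the matrix $B_f$ is injective, and its range contains that of $B_l$ by the rank hypothesis. Hence, for each $\bm p\in\Omega$ and $R\in\SO(d)$, there is a unique $\bm y=\bm y(\bm p,R)\in\mathbb R^{dn}$ with
\[
B(\bm p)\bm y=\bm 0,\qquad\bm y_i=R^\top\bm p_i^*\quad(i\in\mathcal V_l).
\]
Its follower part is $-(B_f^\top B_f)^{-1}B_f^\top B_l\bm y_l$, where $\bm y_l$ is its leader part. So $\bm y$ is smooth, and $\bm y(\bm p,I_d)=\bm p$. Each edge vector of $\bm y$ is a multiple of the corresponding bearing of $\bm p$. By compactness, these multiples are positive for all $\bm p\in\mathcal K$ if $R$ is close enough to $I_d$. Fix such an $R$ that moves $\bm p_2^*$, so that $R\notin\Gamma$.

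Define $\bm p'(t)=R\,\bm y(\bm p(t),R)$ and $Q_i'=RQ_i$. The leaders of $\bm p'$ are at their correct positions, and its bearings are $R\bm g_{ij}(t)$. Every follower therefore receives exactly the same local measurements as before. The derivative $\dot{\bm p}$ is bounded and $\bm y$ is smooth near $\mathcal K$, so the signals
\[
\bm\delta_i'=\dot{\bm p}_i'-Q_i'\bm u_i
\]
are bounded. Thus $\bm p'$ is also a solution, with the same inputs.

By hypothesis, there is a sequence of times along which $\bm p\to S\bm p^*$ and $\bm p'\to S'\bm p^*$, with $S,S'\in\Gamma$. Taking limits of the bearings gives $RS\bm\gamma_{ij}^3=S'\bm\gamma_{ij}^3$ on every edge. A localizable target has two independent bearings, since otherwise a follower could slide along their common direction. Hence $R=S'S^\top\in\Gamma$, a contradiction.\done

The compact set $\Gamma\bm p^*$ has positive distance from the singular configurations. Under the hypotheses of Theorem 5, a team that starts exactly on the target with no disturbance must therefore leave a fixed neighborhood of it. On these networks, once the markers are removed, exact rejection of all bounded disturbances is incompatible with an FTISS estimate in terms of the initial formation error and the disturbance.

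\section{Examples}

\textit{Triangle.} The experiment of \citet{CD} uses two leaders and one follower in the plane. Without rods, the follower measures a single angle, which is constant along a circular arc through the target. In slot 1 it applies $\bm u_3\in\kappa\Sgn(\bm b_{31}+\bm b_{32})$ and reaches the segment between the leaders, where its heading is revealed. Here $m=2$ and $n_f=1$, so every controller covered by Theorem 5 must bring the follower onto the line through the leaders.

\medskip\noindent\textit{Tetrahedron.} Their 3D simulation has leaders $1,2$ and followers $3,4$. Take $a^1_{13}=a^1_{24}=3$ and $a^1_{14}=a^1_{23}=a^1_{34}=1$. Then $\bm q_3^1$ and $\bm q_4^1$ trisect the leader segment. Up to a common factor, the first slot uses
\[
\bm\sigma_3=3\bm b_{31}+2\bm b_{32}+\bm b_{34},\qquad
\bm\sigma_4=2\bm b_{41}+3\bm b_{42}+\bm b_{43}.
\]
With pilot $\pi=3$, the second pose is obtained from $h=(0,0,1,\frac15)$, which differs across all five edges.

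\medskip\noindent\textit{A chain in 3D.} Keep only the edges $13$, $34$ and $42$ of the tetrahedron. Their directions are linearly independent, so the target is still localizable. It is not elevation angle rigid, and the followers measure only two angles for their six position coordinates. Theorem 3 nevertheless gives exact tracking, up to rotation about the leader line. The network is minimally localizable, so every controller covered by Theorem 5 must make the four agents coplanar at some time.

\section{Conclusion}

For single-integrator point agents with undirected sensing, constant unknown frames and a common clock, bearing localizability is necessary and sufficient for global exact finite-time tracking of translating leaders under unknown bounded disturbances. The only remaining ambiguity is a rotation about collinear leaders in 3D. The frames are recovered through a calibration maneuver, and on minimally localizable networks some passage through a singular configuration is unavoidable. Collision avoidance during calibration, directed sensing, drifting frames and a noise-tolerant supervisor are not treated here.

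\section*{Appendix}

\head{Lemma 4.}\textit{Let $w_{ij}=w_{ji}>0$, let $\bm c_i\in\mathbb R^d$ and $k_i\ge0$ be arbitrary, and let $\bm\delta_i$ be bounded and measurable. From every initial configuration and on every interval $[0,t_1]$, there is a solution of \eqref{bear} and}
\[
\dot{\bm p}_i=\bm z_i+\bm\delta_i,\qquad\bm z_i\in k_i\Sgn(\bm s_i),\qquad\bm s_i=\sum_{j\in\mathcal N_i}w_{ij}\bm g_{ij}-\bm c_i,\qquad i\in\mathcal V_f.
\]
\pf We use a standard regularization and energy argument. Let $\|\bm x\|_\epsilon=(\|\bm x\|^2+\epsilon^2)^{1/2}$, and replace $\Sgn(\bm x)$ by $\bm x/\|\bm x\|_\epsilon$ in both the bearings and the feedback. The resulting Lipschitz equation has a solution $\bm p^\epsilon$. Define
\[
W_\epsilon(\bm p)=\sum_{ij\in\mathcal E}w_{ij}\|\bm e_{ij}\|_\epsilon+\sum_{i\in\mathcal V_f}\bm c_i^\top\bm p_i.
\]
Since $\|\bm x\|^2/\|\bm x\|_\epsilon\ge\|\bm x\|-\epsilon$, we have
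\begin{equation}\label{energy}
W_\epsilon(\bm p^\epsilon(t_1))-W_\epsilon(\bm p(0))+\int_0^{t_1}\sum_i\big(k_i\|\bm s_i^\epsilon\|+\bm\delta_i^\top\bm s_i^\epsilon\big)dt\le\epsilon t_1\sum_ik_i.
\end{equation}

The velocities are uniformly bounded. Along a sequence $\epsilon\to0$, we therefore have $\bm p^\epsilon\to\bm p$ uniformly and $(\bm g^\epsilon,\bm s^\epsilon,\bm z^\epsilon)\to(\bm g,\bm s,\bm z)$ weakly in $L^2$. All linear relations pass to the limit, as do the bounds $\|\bm g_{ij}\|\le1$ and $\|\bm z_i\|\le k_i$. Where $\bm e_{ij}\ne\bm 0$, the bearings converge pointwise to $\bm e_{ij}/\|\bm e_{ij}\|$. Hence \eqref{bear} holds.

By weak lower semicontinuity, \eqref{energy} holds for the limit with $\epsilon=0$. The proof of Lemma 1(c) gives $\dot W_0=-\sum_i\bm s_i^\top(\bm z_i+\bm\delta_i)$. Combining these facts yields
\[
\int_0^{t_1}\sum_i\big(k_i\|\bm s_i\|-\bm s_i^\top\bm z_i\big)dt\le0.
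\]
Every summand is nonnegative, so each vanishes almost everywhere. Together with $\|\bm z_i\|\le k_i$, this means $\bm z_i\in k_i\Sgn(\bm s_i)$.\done

\end{document}
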